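# Tight Regret Bounds for Sigma-Optimal Search and Bandits on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Σ-optimality explores a graph by favoring the node that most reduces the variance of the total reward. Ma, Huang and Schneider built the search rule GP-SOPT on it. Their regret bound covers only two truncated variants and carries an extra factor $k$, the truncation level. We analyze the untruncated rule for Gaussian noise, bounded prior variances and a known horizon $T$. On every weighted graph with $n$ nodes and rewards of Laplacian norm at most $B$, tuned GP-SOPT has active search regret $\tilde O(\sqrt{n(1+B^2+\bar\gamma_T)})$. Here $\bar\gamma_T$ is the part of the information gain $\gamma_T$ that concerns unqueried nodes. Examples with $20T\le n\le T^2$ show that no exploration schedule improves the dependence on $B$ or $\bar\gamma_T$ by more than logarithmic factors. In particular, the regret can be linear although $\gamma_T=O(\log T)$.

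When queries may be repeated and $B=1$, the worst-case regret of tuned GP-SOPT is $\tilde\Theta(\sqrt{nT})$ for $20\le n\le T$, and the truncated variants must lose the factor $k$ for $6\le k\le\sqrt T$. Surveying only $O(1+\gamma_T)$ landmark nodes gives regret $\tilde O((1+B)\sqrt{T(1+\gamma_T)})$ on every graph, with or without repetition.

## 1 INTRODUCTION

In active search (Garnett et al., 2012), a user examines items one at a time and wants to collect as much reward as a budget allows. When the items are nodes of a similarity graph, each query also informs us about other nodes. Exploring by posterior variance makes poor use of this, since the most uncertain nodes are often weakly connected ones.

Ma et al. (2015) therefore proposed GP-SOPT, whose exploration bonus sums the covariances between a node and all nodes. It performed well in their experiments, but the theory did not explain why. For two truncated variants they proved regret $\tilde O(k\sqrt T(B\sqrt{\gamma_T}+\gamma_T))$, which is $k$ times the bound for variance-based exploration. They withdrew their bounds for GP-SOPT itself because a borrowed argument was incorrect. They asked for tighter guarantees, possibly through the survey risk that Σ-optimality minimizes.

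We determine how far these guarantees can go, assuming Gaussian noise, bounded prior variances and a known horizon. Upper bounds use a tuned constant exploration weight. Lower bounds hold for all nonnegative weights, even ones chosen from the data.

- **Active search.** GP-SOPT has regret $\tilde O(\sqrt{n(1+B^2+\bar\gamma_T)})$ on every graph (Theorem 1). Examples with $20T\le n\le T^2$ match this up to logarithms (Theorem 4).
- **A provable advantage.** On a graph with $2T$ nodes and binary rewards, GP-SOPT has search regret $O(\sqrt T\log T)$, while variance-based exploration has regret $\Omega(T)$ (Proposition 5).
- **Bandits.** Even when $B=1$ and $\gamma_T=O(\log T)$, GP-SOPT can lose $\Omega(\sqrt{nT})$ for $20\le n\le T$. Its variants can lose $\Omega(k\sqrt T)$ for $6\le k\le\sqrt T$ (Theorem 4).
- **A repair.** Summing covariances over a few landmarks gives regret $\tilde O((1+B)\sqrt{T(1+\gamma_T)})$ in both settings (Corollary 3). This removes the factor $k$ and the term $\gamma_T\sqrt T$.

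Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 state the upper and lower bounds, which are proved in the appendices.

## 2 RELATED WORK

Srinivas et al. (2012) bounded the regret of GP-UCB by $\tilde O(\sqrt T(B\sqrt{\gamma_T}+\gamma_T))$. Vanchinathan et al. (2015) extended this analysis to selection without replacement, under the name GP-SELECT. Ma et al. (2015) reduce to that analysis by trapping their bonus between $\sigma_t$ and $k\sigma_t$, so their argument cannot show an advantage over GP-SELECT. We use instead the diminishing returns of the survey risk, found by Ma et al. (2013) for active learning.

With repetition and constant $B$, regret $\tilde O(\sqrt{T\gamma_T})$ is attained by methods that split the data or eliminate arms in phases (Valko et al., 2013, 2014; Camilleri et al., 2021; Li and Scarlett, 2022). Ma and Scarlett (2026) proved a nearly matching lower bound for general kernels. Corollary 3 reaches this known bandit rate with a single deterministic index computed from all the data, and it also applies without replacement. Xu (2026) showed that two calibrations of GP-UCB can have linear regret on a learnable problem. Proposition 5 concerns active search and covers every calibration.

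On a graph without edges, the Σ-optimality bonus decays like the reciprocal of the number of pulls. Simchi-Levi et al. (2022) showed that such bonuses are nearly minimax optimal for independent arms. Theorem 2 can be read as a graph counterpart of that fact.

Our proofs borrow several tools. Truncation of test functions is standard for Dirichlet forms (Fukushima et al., 2011). Lemma 8 adapts the usual confidence ellipsoid (Dani et al., 2008; Abbasi-Yadkori et al., 2011), and $\bar\gamma_T$ is a sequential relative of the sensor placement criterion of Krause et al. (2008). Lemma 11 uses the FKG inequality for a field conditioned to stay above a wall, as in work on entropic repulsion (Bolthausen et al., 1995). The lower bounds exploit the classical failure of greedy play after unlucky observations.

## 3 PROBLEM SETUP

We are given an undirected graph on a set $V$ of $n$ nodes, with nonnegative edge weights and Laplacian $\mathcal L$. The reward vector $f\in\mathbb R^V$ is fixed and unknown. In round $t$ we query a node $v_t$ from the available set $V_{t-1}$ and observe
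$$y_t=f(v_t)+\varepsilon_t,$$
where the $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables. Other noise variances reduce to this by rescaling.

In **active search**, $T<n$ and $V_t=V\setminus\{v_1,\dots,v_t\}$. In the **bandit** setting, $V_t=V$. The respective regrets are
$$R_T=\max_{|S|=T}\sum_{v\in S}f(v)-\sum_{t=1}^Tf(v_t),\qquad R_T=T\max_vf(v)-\sum_{t=1}^Tf(v_t).$$

### 3.1 GAUSSIAN RANDOM FIELD PRIOR

The algorithms model the rewards by a field $g\sim\mathcal N(0,C_0)$, where $C_0^{-1}=Q_0=\mathcal L+\omega I$ and $\omega>0$. We assume
$$f^\top Q_0f\le B^2,\qquad 1+C_0(v,v)\le\kappa^2\quad\text{for all }v.$$
The symbols $\lesssim$ and $O$ hide constants that depend only on $\kappa$. A tilde also hides logarithms of $n$, $T$ and the inverse failure probability. All our examples satisfy the assumption with $\kappa=2$.

### 3.2 POSTERIOR INFERENCE

Let $N_t$ be the diagonal matrix of query counts after $t$ rounds. The posterior is $\mathcal N(\mu_t,C_t)$, where
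$$Q_t=Q_0+N_t,\qquad C_t=Q_t^{-1},\qquad \mu_t=C_t\sum_{j\le t}y_je_{v_j}.$$
Write $\sigma_t^2(v)=C_t(v,v)$ and $\|x\|_t^2=x^\top Q_tx$. Let $\tau_t^2$ be the variance of $g(v_t)$ under $\mathcal N(\mu_{t-1},C_{t-1})$, conditional on the values of $g$ on $V_t$. Define
$$\gamma_T=\max\frac12\sum_{t=1}^T\log\big(1+\sigma_{t-1}^2(v_t)\big),\qquad
\bar\gamma_T=\max\frac12\sum_{t=1}^T\log\frac{1+\sigma_{t-1}^2(v_t)}{1+\tau_t^2}.$$
The first maximum is over all query sequences, repetitions included. Valko et al. (2014) bound it by the effective dimension times a logarithm. The second maximum is over the sequences allowed in the setting at hand.

The $t$-th term of $\bar\gamma_T$ is the information that $y_t$ carries about the nodes that remain available. For bandits, $\tau_t=0$ and $\bar\gamma_T=\gamma_T$. For active search, $\bar\gamma_T$ is at most the information gain over distinct nodes used by Ma et al. (2015), which is at most $\gamma_T$. It can be far smaller. For example, a query to an isolated node contributes nothing to it.

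## 4 METHOD

Fix a nonempty *survey set* $Z\subseteq V$, with indicator vector $\mathbf 1_Z$. The survey risk is $\mathbf 1_Z^\top C_t\mathbf 1_Z$. A query at $v$ lowers it by $s_t(v)^2$, where
$$s_t(v)=\frac{\sum_{v'\in Z}C_t(v,v')}{\sqrt{1+\sigma_t^2(v)}}.\tag{1}$$

> **Algorithm 1** Σ-optimal search with survey set $Z$
>
> For $t=0,\dots,T-1$:
> 1. Compute the index $I_t(v)=\mu_t(v)+\alpha_{t+1}s_t(v)$.
> 2. Query a maximizer $v_{t+1}$ of $I_t$ over $V_t$, breaking ties by a fixed order of the nodes.
> 3. Update the posterior.

**GP-SOPT** is the case $Z=V$. Three other rules replace (1) by the following bonuses.

- **GP-SELECT:** $s_t(v)=\sigma_t(v)$.
- **GP-SOPT.TT:** $s_t(v)=\min\{k\sigma_t(v),\ \sum_{v'\in V}C_t(v,v')/\sigma_t(v)\}$.
- **GP-SOPT.TOPK:** $s_t(v)=\max_{|S|=k}\sum_{v'\in S}C_t(v,v')/\sigma_t(v)$.

### 4.1 DISCUSSIONS

The usual analysis takes $\alpha$ so large that the index exceeds $f$ at every node. For GP-SOPT this is unnecessary. Its *total* shortfall $\sum_{v\in V_t}(f(v)-I_t(v))_+$ is at most the energy of the estimation error times $\kappa/(4\alpha)$, as Lemma 7 shows. A bound on the total suffices for active search, because the optimal strategy can collect each node only once. This permits a weight that scales like $n^{-1/2}$.

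The weakness of the rule is that its bonus grows with the size of a cluster. A very large cluster keeps drawing queries long after its value is known. A survey over landmarks counts a tight cluster about once, whatever its size.

Our upper bounds use only the inequalities $C_t\mathbf 1_Z/\kappa\le s_t\le C_t\mathbf 1_Z$. They therefore remain true if the denominator in (1) is dropped. That index needs one Laplacian linear system per round and no posterior variances.

### 4.2 REGRET ANALYSIS

For $\delta\in(0,1)$, put
$$\beta^2=B^2+4\bar\gamma_T+8\log(1/\delta),\qquad \Lambda=\log(12n/\delta).$$

**Theorem 1.** *In active search, GP-SOPT with a constant weight $\alpha>0$ satisfies, with probability at least $1-\delta$,*
$$R_T\lesssim\frac{\beta^2}{\alpha}+\alpha n\log(eT).$$
*The choice $\alpha=\beta/\sqrt{n\log(eT)}$ gives $R_T\lesssim\beta\sqrt{n\log(eT)}$.*

Up to logarithms, this replaces the factor $k\sqrt{T\gamma_T}$ in the earlier bound by $\sqrt n$, and the remaining $\gamma_T$ by $\bar\gamma_T$. The proof is in Appendix B. It charges the cost of exploration to decreases in survey risk, as Ma et al. (2015) suggested might be possible.

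**Theorem 2.** *Let $r^2=\max_v\operatorname{Var}(g(v)\mid g_Z)$ under the prior. In either setting, Algorithm 1 with a constant weight $\alpha>0$ satisfies, with probability at least $1-2\delta$,*
$$R_T\lesssim\frac{T(B^2+\Lambda)}{\alpha}+Tr\sqrt{B^2+\Lambda}+\alpha|Z|\log(eT)+\beta\sqrt T.$$

We choose *landmarks* one at a time, before any query is made. Each new landmark maximizes the prior variance conditional on the values of $g$ at the earlier landmarks.

**Corollary 3.** *In either setting, each of the following holds with probability at least $1-2\delta$.*

*(a) GP-SOPT with $\alpha^2=T(B^2+\Lambda)/(n\log(eT))$ has*
$$R_T\lesssim\sqrt{nT(B^2+\Lambda)\log(eT)}.$$

*(b) Let $d\ge2\gamma_T$ be an integer, and let $Z$ consist of the first $\min\{d,n\}$ landmarks. Algorithm 1 with $\alpha^2=T(B^2+\Lambda)/(d\log(eT))$ has*
$$R_T\lesssim\sqrt{dT(B^2+\Lambda)\log(eT)}.$$

The proofs are in Appendix C.

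For bandits, part (b) leaves little room for any algorithm. Suppose $B=1$ and all prior variances are at most 1, and put $\Delta^2=\max_{v,v'}\operatorname{Var}(g(v)-g(v'))$. Ma and Scarlett (2026, Corollary 2) show that every policy has worst-case expected regret at least
$$\min\{1,\Delta\}\,\frac{\sqrt2}{16}\sqrt{\frac{T\gamma_T}{1+\log(1+T)}}.$$
Take $d=\lceil2\gamma_T\rceil$ and $\delta=1/T$. The landmark rule is then minimax optimal up to logarithms on each such graph with $\Delta=\Omega(1)$.

## 5 LOWER BOUNDS

In this section $c>0$ is an absolute constant. The lower bounds hold for every sequence of weights $\alpha_t\ge0$, where $\alpha_t$ may depend on the past observations. The graph and the rewards do not depend on this sequence.

**Theorem 4.** *In active search, let $K$ divide $T$ and let $20T\le n\le T^2/K$.*

*(a) There are an $n$-node graph with $\gamma_T=O(K\log T)$ and rewards with $\|f\|_0^2\le\max\{1,nK^2/T^2\}\le K$ on which GP-SOPT has $\mathbb ER_T\ge c\sqrt{nK}$.*

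*(b) For every $B>0$, there are an $n$-node graph with $\bar\gamma_T=O(\log T)$ and rewards with $\|f\|_0\le B$ on which GP-SOPT has $\mathbb ER_T\ge cB\sqrt n$.*

*In the bandit setting, there are instances with $\|f\|_0\le1$ and $\gamma_T=O(\log T)$ as follows.*

*(c) For $20\le n\le T$, GP-SOPT has $\mathbb ER_T\ge c\sqrt{nT}$ on an $n$-node graph.*

*(d) For integers $6\le k\le\sqrt T$, both GP-SOPT.TT and GP-SOPT.TOPK have $\mathbb ER_T\ge ck\sqrt T$ on a graph with $k+1$ nodes.*

With $\delta=1/T$, Theorem 1 matches (a), and matches (b) for $B\ge1$, to within a factor $O(\log T)$. Corollary 3(a) matches (c) to within the same factor.

Taking $K=1$ and $n=T^2$ in (a) gives linear regret with $B=1$ and $\gamma_T=O(\log T)$. Thus GP-SOPT admits no bound of the form $\mathrm{poly}(B,\gamma_T,\log n)\,T^{1-\epsilon}$ with $\epsilon>0$. On smaller graphs, however, it can be decisively better than variance-based exploration.

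**Proposition 5.** *For every $T\ge8$, there is an active search instance with $n=2T$, binary rewards and $B=1$ on which GP-SELECT has $\mathbb ER_T\ge cT$, whereas GP-SOPT with $\alpha=T^{-1/2}$ has $\mathbb ER_T=O(\sqrt T\log T)$.*

All these graphs are disjoint unions of weighted cliques. Appendix D gives the constructions.

## 6 CONCLUSION AND DISCUSSIONS

Σ-optimal exploration can reduce linear regret to nearly $\sqrt T$. In its original form it also pays a factor $\sqrt n$ in the worst case, which no schedule removes. A survey over landmarks avoids that cost.

Several questions remain. Our lower bounds concern particular graphs, and logarithmic gaps separate them from the upper bounds. We proved that the factor $k$ is necessary only when repetitions are allowed. The tuning uses $T$, $B$ and an upper bound on the information gain. Finally, the proofs rely on the signs of the precision matrix, so other graph kernels may behave differently.

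## A Predictive Covariance Matrix

Inequalities, minima and absolute values of vectors and matrices are taken entrywise.

**Lemma 6.**

*(a) $C_t\ge0$, and additional queries can only decrease its entries.*

*(b) If $p,q\ge0$ have disjoint supports, then $p^\top Q_tq\le0$. Consequently $\|\,|x|\,\|_t\le\|x\|_t$.*

*(c) Under the prior, $g=Pg_Z+\zeta$, where $\zeta$ is centered Gaussian and independent of $g_Z$, $P\ge0$ and $P\mathbf 1\le\mathbf 1$. The precision matrix $H$ of $g_Z$ has nonpositive off-diagonal entries and satisfies $H\mathbf 1\ge0$.*

*Proof.* The matrix $Q_t$ and its principal submatrices are strictly diagonally dominant with nonpositive off-diagonal entries. Their inverses are nonnegative by the Neumann series, as in Lemma 3 of Ma et al. (2015). For diagonal $D\ge0$ we have $C_t-(Q_t+D)^{-1}=C_tD(Q_t+D)^{-1}\ge0$. This proves (a).

In (b), only off-diagonal entries contribute to $p^\top Q_tq$. Hence $\|x\|_t^2-\|\,|x|\,\|_t^2=-4x_+^\top Q_tx_-\ge0$.

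For (c), write $Q=Q_0$ and $Y=V\setminus Z$. The regression matrix $P$ is the identity on $Z$ and equals $P_Y=-Q_{YY}^{-1}Q_{YZ}\ge0$ on $Y$. Also $\mathbf 1-P_Y\mathbf 1=Q_{YY}^{-1}(Q\mathbf 1)_Y\ge0$. Finally, $H=Q_{ZZ}+Q_{ZY}P_Y$ has nonpositive off-diagonal entries, and $H\mathbf 1\ge(Q\mathbf 1)_Z\ge0$. □

**Lemma 7.** *For any vector $x$ and any $w\ge0$, the vector $p=(x-C_tw)_+$ satisfies $\|p\|_t\le\|x\|_t$ and $w^\top p\le\|x\|_t^2/4$.*

*Proof.* By Lemma 6(b) and Cauchy–Schwarz,
$$\|p\|_t^2\le p^\top Q_t(x-C_tw)\le\|p\|_t\|x\|_t-w^\top p.$$
Since $w^\top p\ge0$, both claims follow. □

## B Active Search Regret Bound

The two lemmas of this appendix hold in both settings and for any $Z$. Put
$$w=\alpha\mathbf 1_Z,\qquad W=\alpha|Z|,\qquad u_t=C_tw,\qquad z_t=\mu_t-f.$$
By Lemma 6(a),
$$z_t+u_t/\kappa\ \le\ I_t-f\ \le\ z_t+u_t.\tag{2}$$
Let $\bar z_t$ minimize $\|\cdot\|_t$ among the vectors that agree with $z_t$ on $V_t$.

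**Lemma 8.** *With probability at least $1-\delta$, for all $t\le T$,*
$$\|\bar z_t\|_t^2+\frac12\sum_{j\le t}\frac{z_{j-1}(v_j)^2}{1+\sigma_{j-1}^2(v_j)}\le\beta^2.$$

*Proof.* The quantity $E_t=\|\bar z_t\|_t^2$ is the squared Mahalanobis distance of $f_{V_t}$ under the marginal of $\mathcal N(\mu_t,C_t)$ on $V_t$. In particular, $E_0\le B^2$.

Condition on the history before $y_t$, and consider the model $g\sim\mathcal N(\mu_{t-1},C_{t-1})$. Let $D$ be the squared Mahalanobis distance of $f_{V_t}$ in this model. Write
$$z=z_{t-1}(v_t),\qquad z'=\mathbb E[g(v_t)\mid g_{V_t}=f_{V_t}]-f(v_t),$$
$$a=\frac1{1+\tau_t^2},\qquad b=\frac1{1+\sigma_{t-1}^2(v_t)}.$$
A joint squared Mahalanobis distance is the sum of a marginal and a conditional one. Thus $E_{t-1}=D+z'^2/\tau_t^2$ in active search. For bandits, $E_{t-1}=D$ and $z'=0$. Decomposing the distance of $(f_{V_t},y_t)$ in the two possible orders gives
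$$D+a(z'-\varepsilon_t)^2=E_t+b(z-\varepsilon_t)^2.$$

Set $q_t=a-b\in[0,1]$ and $x=az'-bz$. We have $\tau_t^{-2}-a\ge a^2$ when $\tau_t>0$, and $x^2\le3(a^2z'^2+bz^2/2)$. Therefore
$$X_t:=E_t-E_{t-1}+\tfrac12bz^2\ \le\ q_t\varepsilon_t^2-2x\varepsilon_t-x^2/3.$$
Integrating over $\varepsilon_t$,
$$\mathbb E\,e^{X_t/8}\le(1-q_t/4)^{-1/2}\exp\Big(\frac{x^2}{32(1-q_t/4)}-\frac{x^2}{24}\Big)\le e^{q_t/4}.$$
By Ville's maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$,
$$\sum_{j\le t}X_j\le2\sum_{j\le t}q_j+8\log(1/\delta)\quad\text{for all }t\le T.$$
Finally, $q_t\le1-b/a\le\log(a/b)$, so $\sum_jq_j\le2\bar\gamma_T$. □

Let $\theta_t=I_{t-1}(v_t)$ be the winning index in round $t$, and let $\theta=\min_{t\le T}\theta_t$.

**Lemma 9.** *On the event of Lemma 8,*
$$\sum_{t=1}^T(\theta-f(v_t))_+\lesssim W\log(eT)+\beta\sqrt T.$$

*Proof.* Let $J=\{t:f(v_t)<\theta\}$ and $\rho_t=\theta_t-f(v_t)$. It suffices to bound $\sum_{t\in J}\rho_t$. For $\eta>0$, let $J_\eta=\{t\in J:\rho_t\le\eta\}$. We claim that
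$$\sum_{t\in J_\eta}\rho_t^2\lesssim\eta W+\beta^2.\tag{3}$$
Assume $J_\eta$ is nonempty, and let $i+1$ be its first round.

*Step 1: the bonuses at time $i$.* We have $\theta_{i+1}\le\theta+\eta$. For each $t\in J_\eta$, the node $v_t$ lies in $V_i$, so $I_i(v_t)\le\theta+\eta$. Also $f(v_t)\ge\theta-\eta$. By (2),
$$u_i(v_t)\le\chi(v_t),\qquad\text{where }\chi=\kappa(2\eta\mathbf 1+|\bar z_i|).$$
Put $h=\min(u_i,\chi)$, $p=\chi-h$ and $q=u_i-h$. Then $p,q\ge0$ have disjoint supports, and $q(v_t)=0$ for all $t\in J_\eta$.

*Step 2: the energy of $h$.* Lemma 6(b) gives $h^\top Q_ip=w^\top p-q^\top Q_ip\ge0$. Since $Q_i\mathbf 1\ge0$, we also have $h^\top Q_i\mathbf 1\le u_i^\top Q_i\mathbf 1=W$. Using $\|\,|\bar z_i|\,\|_i\le\beta$, we get
$$\|h\|_i^2\le h^\top Q_i\chi\le2\kappa\eta W+\kappa\beta\|h\|_i.$$
Hence $\|h\|_i^2\le4\kappa\eta W+\kappa^2\beta^2$.

*Step 3: the decrease in survey risk.* Starting from $Q_i$, replay only the queries of $J_\eta$, in order. Let $N$ be their count matrix, and let $\tilde C$ be the replayed covariance just before the query of round $t$. By Lemma 6(a), $C_{t-1}\le\tilde C\le C_0$. That query therefore lowers $w^\top\tilde Cw$ by
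$$\frac{(\tilde Cw)(v_t)^2}{1+\tilde C(v_t,v_t)}\ge\frac{u_{t-1}(v_t)^2}{\kappa^2}.$$
The replay starts at risk $w^\top C_iw=\|u_i\|_i^2$. Since $Nq=0$, it ends at risk
$$w^\top(Q_i+N)^{-1}w\ \ge\ 2w^\top q-q^\top(Q_i+N)q\ =\ \|u_i\|_i^2-\|h\|_i^2.$$
Thus $\sum_{t\in J_\eta}u_{t-1}(v_t)^2\le\kappa^2\|h\|_i^2$. Lemma 8 gives $\sum_tz_{t-1}(v_t)^2\le2\kappa^2\beta^2$, and (2) gives $0<\rho_t\le z_{t-1}(v_t)+u_{t-1}(v_t)$ on $J$. This proves (3).

*Step 4: summation.* Applying (3) at $2\eta,4\eta,\dots$ yields
$$\#\{t\in J:\rho_t>\eta\}\lesssim W/\eta+\beta^2/\eta^2.$$
The $j$-th largest $\rho_t$ with $t\in J$ is therefore $O(W/j+\beta/\sqrt j)$. Sum over $j\le T$. □

*Proof of Theorem 1.* Work on the event of Lemma 8. Let $S$ be the queried set and $S^*$ an optimal set. They have the same size, so
$$R_T\le\sum_{v\in S^*\setminus S}(f(v)-\theta)_++\sum_{t=1}^T(\theta-f(v_t))_+.\tag{4}$$
Choose $i$ with $\theta_{i+1}=\theta$. Every $v\in S^*\setminus S$ lies in $V_i$, so $I_i(v)\le\theta$. By (2),
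$$f(v)-\theta\le-\bar z_i(v)-(\alpha/\kappa)(C_i\mathbf 1)(v).$$
Lemma 7, applied to $-\bar z_i$ and $(\alpha/\kappa)\mathbf 1$, bounds the first sum in (4) by $\kappa\beta^2/(4\alpha)$. Lemma 9 bounds the second, with $W=\alpha n$. Finally, $\beta\sqrt T\le\beta\sqrt n\le\beta^2/\alpha+\alpha n$. □

## C Regret Bound for General Surveys

We use the following form of the FKG inequality.

**Theorem 10** (Karlin and Rinott, 1980). *Suppose a probability density $\pi$ on $\mathbb R^n$ satisfies $\pi(\max(x,y))\,\pi(\min(x,y))\ge\pi(x)\pi(y)$ for all $x,y$. Then any two coordinatewise nondecreasing, square-integrable functions have nonnegative covariance.*

The hypothesis holds for Gaussians whose precision matrix has nonpositive off-diagonal entries. It is preserved under multiplication by nonnegative functions of single coordinates.

Let $\xi_t=\sum_{j\le t}\varepsilon_je_{v_j}$. The next lemma shows that the bonus offsets the noise at all nodes and times, with no dependence on $\gamma_T$.

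**Lemma 11.** *Fix $a>0$ and any query policy. With probability at least $1-\delta$, for all $t$,*
$$-C_t(\xi_t+a\mathbf 1_Z)\le\big(2\Lambda/a+2r\sqrt{2\Lambda}\big)\mathbf 1.$$

*Proof.* Put $\ell=r\sqrt{2\Lambda}$. Let $G_t$ be the Gaussian law with density proportional to
$$\exp\Big(-\tfrac12g^\top Q_0g-a\mathbf 1_Z^\top g-\tfrac12\sum_{j\le t}\big(g(v_j)+\ell+\varepsilon_j\big)^2\Big).$$
Define the increasing events
$$E=\{\max_vg(v)>2\Lambda/a+\ell\},\qquad F=\{g\ge0\text{ on }Z,\ \ g\ge-\ell\text{ on }V\setminus Z\},$$
and let $\Pi_t=G_t(\cdot\mid F)$.

*Step 1: failure makes $\Pi_t(E)$ large.* The mean of $G_t$ is $-C_t(\xi_t+a\mathbf 1_Z)-\ell C_tN_t\mathbf 1$, and $C_tN_t\mathbf 1\le C_tQ_t\mathbf 1=\mathbf 1$. If the claim fails at time $t$, some coordinate of this mean exceeds $2\Lambda/a+\ell$. Theorem 10 then gives $\Pi_t(E)\ge G_t(E)\ge1/2$.

*Step 2: $\Pi_t(E)$ is a supermartingale.* Fix the history and $v=v_{t+1}$. Let $\psi(y)$ be the probability of $E$ under the law proportional to $e^{-(g(v)-y)^2/2}\,\Pi_t(dg)$. Increasing $y$ reweights this law by an increasing function of $g(v)$. So $\psi$ is nondecreasing by Theorem 10.

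Take independent $g\sim\Pi_t$ and $\varepsilon\sim\mathcal N(0,1)$. Since $g(v)\ge-\ell$, Bayes' rule gives
$$\Pi_t(E)=\mathbb E\,\psi(g(v)-\varepsilon)\ge\mathbb E\,\psi(-\ell-\varepsilon).$$
The right side is the conditional expectation of $\Pi_{t+1}(E)=\psi(-\ell-\varepsilon_{t+1})$. By Step 1 and Ville's inequality, the failure probability is at most $2\Pi_0(E)$.

*Step 3: $\Pi_0(E)$ is small.* Let $\Pi'=G_0(\cdot\mid g_Z\ge0)$. The tilt and the conditioning involve only $g_Z$. Under $\Pi'$ we therefore still have $g=Pg_Z+\zeta$ as in Lemma 6(c), with $\operatorname{Var}\zeta(v)\le r^2$. The vector $x=g_Z$ has density proportional to $\exp(-a\mathbf 1^\top x-x^\top Hx/2)$ on the nonnegative orthant.

Let $\phi(s)=e^{as/2}-1$. Since $\phi(0)=0$, integration by parts gives
$$\mathbb E\sum_i\phi'(x_i)=a\,\mathbb E\sum_i\phi(x_i)+\mathbb E\,\phi(x)^\top Hx.$$
The last term is nonnegative, because
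$$\phi(x)^\top Hx=\sum_{i<j}|H_{ij}|\big(\phi(x_i)-\phi(x_j)\big)(x_i-x_j)+\sum_i(H\mathbf 1)_i\,\phi(x_i)x_i.$$
Writing $X=\mathbb E\sum_ie^{ax_i/2}$, we obtain $aX/2\ge a(X-|Z|)$, so $X\le2|Z|$. Markov's inequality gives $\Pi'(\max_ix_i>2\Lambda/a)\le2ne^{-\Lambda}$.

Each of the events $\max_v\zeta(v)>\ell$ and $\min_v\zeta(v)<-\ell$ has probability at most $ne^{-\Lambda}$. Also $0\le Px\le(\max_ix_i)\mathbf 1$. Hence $\Pi'(E)\le3ne^{-\Lambda}$ and $\Pi'(F)\ge1/2$. It follows that
$$2\Pi_0(E)=2\Pi'(E\mid F)\le12ne^{-\Lambda}=\delta.\qquad\square$$

*Proof of Theorem 2.* Set $a=\alpha/(2\kappa)$, and work on the events of Lemmas 8 and 11. Since $z_t=C_t(\xi_t-Q_0f)$, inequality (2) gives
$$f-I_t\le p-C_t(\xi_t+a\mathbf 1_Z),\qquad\text{where }p=(C_tQ_0f-aC_t\mathbf 1_Z)_+.$$
We have $\|C_tQ_0f\|_t^2=f^\top Q_0C_tQ_0f\le B^2$. By Lemma 7, $\|p\|_0\le\|p\|_t\le B$, and $p\le B^2/(4a)$ on $Z$.

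The linear functional $g\mapsto g(v)-(Pg_Z)(v)$ has prior variance at most $r^2$. By Cauchy–Schwarz, its value at $p$ is at most $rB$. Thus $p\le B^2/(4a)+rB$ everywhere. Together with Lemma 11, this gives, for all $t$ and $v$,
$$f(v)-I_t(v)\le\eta:=\frac{B^2}{4a}+rB+\frac{2\Lambda}{a}+2r\sqrt{2\Lambda}.$$
Every node that remains available throughout therefore has $f(v)\le\theta+\eta$. By (4) in active search, and directly for bandits,
$$R_T\le T\eta+\sum_t(\theta-f(v_t))_+.$$
Lemma 9 finishes the proof. □

*Proof of Corollary 3.* For (a), substitute $r=0$ and $\bar\gamma_T\le\gamma_T\le\frac n2\log(1+\kappa^2T)$ into Theorem 2.

For (b), we have $\beta^2\lesssim d(B^2+\Lambda)$, so it suffices to show $r^2\lesssim d/T$. If $d\ge n$ then $r=0$, and if $d>T$ then $r^2\le\kappa^2d/T$.

Otherwise, consider querying each landmark $b=\lfloor T/d\rfloor\ge T/(2d)$ times, in order. By the greedy choice, each landmark has variance at least $r^2$ given the exact values at the earlier ones. Noisy observations leave at least as much variance. Hence
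$$d\log(1+br^2)\le2\gamma_T\le d,$$
and $r^2\le(e-1)/b\le4d/T$. □

## D Lower Bound Constructions

A *clique of size $m$ and strength $\lambda$* has all edge weights equal to $\lambda/m$. Its Laplacian is $\lambda(I-\mathbf 1\mathbf 1^\top/m)$. An isolated node is a clique of size 1 and any strength.

**Lemma 12.** *Consider a disjoint union of $q$ cliques, each with $\lambda\ge1$ and $\omega m\ge1$.*

*(a) All prior variances are at most 2. In active search, $2\bar\gamma_T\le q\log(1+T)$. If all strengths are at least $T$, then $2\gamma_T\le q\log(1+T)+1$.*

*(b) Suppose $N$ distinct nodes of a clique have each been queried once, and the observations sum to $Y$. Put $\nu=\lambda/(\lambda+\omega+1)$. Every unqueried node $v$ of that clique has*
$$\mu_t(v)=\frac{Y}{\omega m/\nu+N},\qquad(C_t\mathbf 1)(v)=\frac1{\omega+\nu N/m}.$$

*Proof.* Put $p=\lambda+\omega$. The prior covariance of a clique is $I/p+(1/\omega-1/p)\mathbf 1\mathbf 1^\top/m$. Each value is thus a common term of variance at most 1 plus an independent individual term of variance $1/p\le1$.

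The prior Gram matrix of $T$ queries splits accordingly as $U+D$. The common part $U$ has rank at most $q$ and eigenvalues at most $T$. Therefore
$$\sum_t\log\big(1+\sigma_{t-1}^2(v_t)\big)=\log\det(I+U+D)\le q\log(1+T)+\log\det(I+D).$$
In active search, $D$ is diagonal and $\tau_t^2\ge D_{tt}$, which gives the bound on $\bar\gamma_T$. If all strengths are at least $T$, then $\log\det(I+D)\le\operatorname{tr}D\le1$, with or without repetitions. This proves (a).

For (b), let $\bar\mu$ be the average of $\mu_t$ over the clique. The equations defining $\mu_t$ give the value $\mu=\lambda\bar\mu/p$ at unqueried nodes, and $(y+p\mu)/(p+1)$ at a node with observation $y$. Summing over the clique,
$$\frac{mp\mu}{\lambda}=(m-N)\mu+\frac{Y+Np\mu}{p+1}.$$
Solving for $\mu$ gives the first formula. The second follows from $\omega C_t\mathbf 1=\mathbf 1-C_tN_t\mathbf 1$, because $C_tN_t\mathbf 1$ is the posterior mean when all observations equal 1. □

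Each construction has a *decoy* component, on which $f=0$, and one or more *target* components.

**Lemma 13.** *Fix a target, an integer $M\ge1$, and numbers $h_0\ge M/18$ and $0\le h\le M$. Suppose the following hold in every round.*

1. *If the decoy has received $N$ queries whose observations sum to $Y$, it has an available node $v$ with $\mu_t(v)\ge Y/(h_0+N)$.*
2. *If the target has received exactly $M$ queries whose observations sum to $Y'$, each of its available nodes $v'$ has $\mu_t(v')=Y'/(h+M)$ and $s_t(v')\le s_t(v)$.*
3. *The first $M$ queries to the target have rewards at most $2/\sqrt M$.*

*Then, for any weights $\alpha_t\ge0$, the target receives at most $M$ queries with probability at least an absolute constant $c_0>0$.*

*Proof.* Draw in advance an independent noise sequence for each component, to be used in the order of its queries. Let $Y_N$ be the partial sums for the decoy. Apply Ville's inequality to the martingale $\exp(-2Y_N/\sqrt M-2N/M)$. With probability at least $1-e^{-2h_0/M}\ge1-e^{-1/9}$,
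$$Y_N>-(h_0+N)/\sqrt M\quad\text{for all }N.$$
Independently, the first $M$ noise terms of the target sum to at most $-4\sqrt M$ with probability $\Pr(\mathcal N(0,1)\le-4)$.

On both events, once the target has $M$ queries we have $Y'\le-2\sqrt M$. Then $\mu_t(v')\le-1/\sqrt M<\mu_t(v)$ and $s_t(v')\le s_t(v)$. The target is never chosen again. □

*Proof of Theorem 4(a) and (b).* Put
$$x=T/n,\qquad m=T/K,\qquad M=\lceil8mx\rceil,\qquad\omega=\max\{1/m,\ x^2/K\}.$$
The assumptions give $mx\ge1$, $M\le9mx\le m/2$ and $\omega\le x$. Take $K$ target cliques of size $m$ and a decoy clique of size $n-T\ge n/2$. Give them all the same strength $\lambda\ge1$, so that $1/3\le\nu\le1$.

By Lemma 12(b), the posterior means have the form required in Lemma 13, with
$$h_0=\omega(n-T)/\nu\ge mx/2\ge M/18,\qquad h=\omega m/\nu\le3mx\le M.$$
The decoy always has an unqueried node $v$, and at most a fraction $2x$ of it is queried. Since $\omega\le4\nu x$, every unqueried node $v'$ of a target with $M$ queries satisfies
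$$s_t(v)\ge\frac1{2(\omega+2\nu x)}\ge\frac1{\omega+8\nu x}\ge s_t(v').$$
So conditions 1 and 2 of Lemma 13 hold.

For (a), take $\lambda=T$, which gives $\gamma_T=O(K\log T)$. Let $f=M^{-1/2}$ on all targets. Then
$$\|f\|_0^2=\omega T/M\le\max\{nK^2/T^2,\ x\}.$$
By Lemma 13, each target retains at least $m/2$ unqueried nodes with probability at least $c_0$. Hence $\mathbb ER_T\ge c_0T/(2\sqrt M)\ge c_0\sqrt{nK}/6$.

For (b), use the construction with $K=1$ and $\lambda=1$, which gives $\bar\gamma_T=O(\log T)$. The unqueried target nodes always have equal indices, so they are queried in the tie-breaking order. Let $f=0$ on the first $M$ of them and $f=B/\sqrt{2M}$ on the rest. Then
$$\|f\|_0^2\le(M+\omega T)\frac{B^2}{2M}\le B^2.$$
By Lemma 13, with probability at least $c_0$ no reward is collected. Hence $\mathbb ER_T\ge c_0(T/2)B/\sqrt{2M}\ge cB\sqrt n$. □

*Proof of Theorem 4(c) and (d).* The target is an isolated node and the decoy is a clique of size $m$. Choose
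$$\text{(c) }\ m=n-1,\ \ M=\lceil8T/m\rceil;\qquad\text{(d) }\ m=k,\ \ M=\lceil16T/k^2\rceil.$$
Put $\omega=\max\{1,M/m\}$. In both cases $M\le T/2$ and $\omega\le M/6$. Give the target reward $M^{-1/2}$, so that $\|f\|_0\le1$.

Suppose the decoy has received $N$ queries, repetitions allowed. As $\lambda\to\infty$, its posterior covariance tends to $\mathbf 1\mathbf 1^\top/(\omega m+N)$. There are finitely many count vectors with $N\le T$. We may therefore fix $\lambda\ge T$ so that every entry is always within a factor 2 of its limit. Lemma 12(a) gives $\gamma_T=O(\log T)$.

Summing the equations for $\mu_t$ over the decoy gives $\sum_v(\omega+N_t(v,v))\mu_t(v)=Y$. Some decoy node thus has $\mu_t(v)\ge Y/(\omega m+N)$. We take $h_0=\omega m\ge M$ and $h=\omega$.

It remains to compare the bonuses when the target $v'$ has $M$ queries. All variances are at most $1/\omega\le1$. In (c), every decoy node $v$ has
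$$s_t(v)\ge\frac{m}{3(\omega m+T)}\ge\frac1M\ge s_t(v').$$
In (d), both truncated rules have
$$s_t(v)^2\ge\frac{k^2}{8(\omega k+T)}\ge\frac1M\ge s_t(v')^2.$$
Lemma 13 gives $\mathbb ER_T\ge c_0T/(2\sqrt M)$. The claims follow from $M\le9T/m$ in (c) and $M\le17T/k^2$ in (d). □

*Proof of Proposition 5.* Take $\omega=1/T$ and two cliques of size $T$. The decoy has strength 1. The target has strength $T$ and reward 1. Then $\|f\|_0=1$, and $\bar\gamma_T\le\log(1+T)$ by Lemma 12(a). Since $R_T\le T$, Theorem 1 with $\delta=1/T$ gives the bound for GP-SOPT.

For GP-SELECT, apply Lemma 13 with $M=4$. Lemma 12(b) gives the required means with $h_0\ge1$ and $h\le2$. In every round the decoy has an unqueried node, and its individual term alone has variance $1/(1+1/T)\ge1/2$. After four target queries, an unqueried target node has variance at most $1/T+(1+1/T)/4<1/2$. So the conditions hold, and $\mathbb ER_T\ge c_0(T-4)\ge c_0T/2$. □

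## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

E. Bolthausen, J.-D. Deuschel, and O. Zeitouni. Entropic repulsion of the lattice free field. *Communications in Mathematical Physics*, 170, 1995.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *ICML*, 2021.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, second edition, 2011.

R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. In *ICML*, 2012.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, 10, 1980.

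A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *JMLR*, 9, 2008.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

Y. Ma, R. Garnett, and J. Schneider. Σ-optimality for active learning on Gaussian random fields. In *NIPS*, 2013.

Y. Ma, T.-K. Huang, and J. Schneider. Active search and bandits on graphs using sigma-optimality. In *UAI*, 2015. Revised version.

D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5), 2012.

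M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. In *UAI*, 2013.

M. Valko, R. Munos, B. Kveton, and T. Kocák. Spectral bandits for smooth graph functions. In *ICML*, 2014.

H. P. Vanchinathan, A. Marfurt, C.-A. Robelin, D. Kossmann, and A. Krause. Discovering valuable items from massive data. In *KDD*, 2015.

Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.
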